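# On the Degrees of Freedom of Noncoherent Integrated Sensing and Communication over Stationary Gaussian Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-antenna transmitter sends an open-loop codeword to a receiver that does not know the fading, and estimates a target process from the echo. The fading and the target are stationary circularly symmetric Gaussian processes with arbitrary spectral densities, and different receive antennas fade independently. The capacity pre-log is determined at the minimum mean-squared error, and for every power of the SNR at which that minimum is approached. Channel uncertainty and optimal sensing each cost degrees of freedom, but only the larger of the two costs is paid. With one receive antenna, the pre-log at minimum distortion is $1-\max\{|\Omega_1|,\frac12|\mathcal D|\}$, where $\Omega_1$ is the spectral support of the fading and $\mathcal D$ is the essential difference set of the spectral support of the target. When the two supports coincide, the spectra for which optimal sensing costs no pre-log are classified. The pre-log of the noncoherent stationary SIMO channel with independent antennas follows as a special case.

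## I. Introduction

In integrated sensing and communication (ISAC), one waveform carries a message and probes the environment. Communication benefits from a random waveform and estimation from a predictable one. The capacity-distortion function measures this conflict.

State estimation at the receiver was studied in [1], [2]. For estimation at the transmitter, a single-letter solution for i.i.d. states was given in [3]. Since physical states have memory, Chen, Oechtering, Skoglund and Luo [4] derived information-spectrum formulas for arbitrary state processes. These formulas are hard to evaluate. In the fading example of [4], the receiver is given the fading and the estimator works symbol by symbol, so the resulting expression does not show the effect of memory.

For block models with channel state information (CSI) at the receiver, Xiong et al. [5] showed that optimal sensing costs communication degrees of freedom. A version in which the excess distortion decays as a power of the SNR appears in [6].

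Degrees of freedom are also lost, without any sensing, when the receiver has to learn the fading. For stationary Gaussian fading with one antenna and a peak constraint, Lapidoth [7] proved that the loss is the measure of the spectral support. Multi-antenna bounds were given in [8]. For correlated block fading, additional receive antennas reduce the loss [9], [10]. Noncoherent ISAC over block fading was investigated in [11]. In [12], the two losses were compared in a sparse MIMO model, to show that a tradeoff can persist without CSI.

In this paper, we determine how the two losses combine. We consider one transmit antenna, open-loop codes, independently fading receive antennas, and stationary Gaussian fading and target processes with arbitrary spectral densities. Let $\Delta_c$ be the loss from channel uncertainty and $\Delta_s$ the loss from optimal sensing. Reserving pilots and then shaping the remaining symbols suggests a pre-log of $1-\Delta_c-\Delta_s$. We prove that the pre-log is
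$$1-\max\{\Delta_c,\Delta_s\}.$$
The redundancy required for sensing constrains only the amplitudes of a codeword, yet it replaces pilots dimension for dimension. We are not aware of an earlier determination of the noncoherent ISAC pre-log for stationary fading.

The main work is achievability. Learning a channel from an amplitude constraint goes back to blind equalization [13]. Jacobian bounds for noncoherent channels were developed in [9], and [10] combines them with Bézout's theorem and subharmonicity. Those arguments concern a fixed coherence block. For stationary fading the blocklength tends to infinity before the SNR does, so the expected log-determinant must be controlled to within a constant per symbol. We obtain this control by replacing the fading and its complex conjugate with two independent Gaussian components. The components are chosen to vanish on periodic sets, which makes a minor of the Jacobian block triangular. The sampling properties of such sets are familiar from multicoset sampling [14].

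Section II gives the model and Section III the results. Sections IV and V prove Theorems 1 and 2. Section VI contains examples, and auxiliary proofs are in the appendices.

## II. Models and Definitions

### A. Notations

Logarithms are natural and $a^+=\max\{a,0\}$. "Gaussian" means centered, circularly symmetric complex Gaussian. For a set, $|\cdot|$ is its cardinality or its Lebesgue measure in $\mathbb T^d=(\mathbb R/\mathbb Z)^d$.

Signals are indexed by $t\in\mathbb Z^d$ for a fixed $d\ge1$. The case $d=1$ is flat fading, and $d=2$ is an OFDM time-frequency grid. A block is $\mathcal T=\{1,\dots,L\}^d$ and has $n=L^d$ symbols. Products, quotients and moduli of vectors are entrywise, and $\Lambda_x$ is the diagonal matrix with diagonal $x$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ or $L^1$ norm, and $\|\cdot\|_{\rm tr}$ for the trace norm.

For an integrable $f$ on $\mathbb T^d$, the Toeplitz matrix $K(f)$ and the unitary Fourier matrix $F$ are
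$$K(f)_{st}=\int f(\theta)e^{2\pi i\langle\theta,s-t\rangle}d\theta,\qquad F_{kt}=n^{-1/2}e^{-2\pi i\langle k,t\rangle/L},$$
where $s,t\in\mathcal T$ and $k\in\mathbb Z_L^d$. A function of $k$ is identified with a step function on the cells $k/L+[0,1/L)^d$.

### B. Models

The outputs at the $m$ receive antennas and the echo are
$$Y_{r,t}=\sqrt\rho\,H_{r,t}X_t+N_{r,t}\quad(r=1,\dots,m),\qquad Z_t=\sqrt\gamma\,S_tX_t+N_{z,t}.\tag{1}$$

The processes $H_1,\dots,H_m$ and $S$ are stationary Gaussian with unit variance and spectral densities $f_1,\dots,f_m$ and $f_s$. The $H_r$ are mutually independent. The target $S$ may depend on them in any way. For instance, $S=H_1$ gives a complex Gaussian version of the fading example of [4], without CSI. The noises are i.i.d. standard Gaussian and independent of all these processes. The terminals know only the statistics.

**Definition 1.** A code on $\mathcal T$ consists of:

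- a message $M$, uniform on a finite set $\mathcal M_n$ and independent of the processes and noises in (1);
- an encoder $M\mapsto X\in\mathbb C^n$;
- a decoder $Y=(Y_1,\dots,Y_m)\mapsto\hat M$;
- a state estimator $(M,Z)\mapsto\hat S\in\mathbb C^n$.

As in [4], the echo is used for estimation and not for encoding.

**Definition 2.** A pair $(R,D)$ is achievable if there are codes with $L\to\infty$ such that $\Pr\{\hat M\ne M\}\to0$ and
$$\liminf\tfrac1n\log|\mathcal M_n|\ge R,\qquad \limsup\tfrac1n\mathbb E\|X\|^2\le1,\qquad\limsup\tfrac1n\mathbb E\|S-\hat S\|^2\le D.$$
The supremum of such $R$ is $C(\rho,\gamma,D)$.

A constant-modulus input and the Wiener smoother give the distortion
$$D^*(\gamma)=\int\frac{f_s}{1+\gamma f_s}\,d\theta.$$

**Definition 3.** Let $\Omega_r=\{f_r>0\}$ and $\Omega_s=\{f_s>0\}$. The essential difference set of $\Omega_s$ is
$$\mathcal D=\{\theta:|\Omega_s\cap(\Omega_s+\theta)|>0\}.$$
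The channel loss and the sensing loss are
$$\Delta_c=\Big(1-\sum_{r=1}^m(1-|\Omega_r|)\Big)^+,\qquad\Delta_s=\tfrac12|\mathcal D|.$$

For $m=1$, we have $\Delta_c=|\Omega_1|$.

## III. Main Results

Both theorems concern the model of Section II. The sensing SNR $\gamma=\gamma(\rho)$ is any function bounded away from zero. For example, it may be constant or proportional to $\rho$.

**Theorem 1.** For every $\beta\in[0,1]$,
$$\lim_{\rho\to\infty}\frac{C\big(\rho,\gamma,(1+\rho^{-\beta})D^*(\gamma)\big)}{\log\rho}=1-\Delta_c-\beta(\Delta_s-\Delta_c)^+.\tag{2}$$
Without a distortion constraint, the limit is $1-\Delta_c$.

**Theorem 2.** No distortion below $D^*(\gamma)$ is achievable, and
$$\lim_{\rho\to\infty}\frac{C(\rho,\gamma,D^*(\gamma))}{\log\rho}=1-\max\{\Delta_c,\Delta_s\}.\tag{3}$$

By monotonicity in $D$, the value in (3) is also the limit on the left of (2) for every $\beta>1$.

**Remark 1.** A heuristic count explains (3). Optimal sensing forces $|X|^2-1$ to have no spectrum in $\mathcal D$, which leaves $2(1-\Delta_s)$ real dimensions per symbol. The receiver tests a candidate $x$ by asking whether each $Y_r/x$ has its spectrum in $\Omega_r$. This gives up to $2(1-\Delta_c)$ independent real equations per symbol. The theorem says that the smaller of these two numbers is attained for all spectra.

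**Remark 2.** Both theorems also hold under the maximal distortion criterion of [4], which constrains the limit superior in probability of $\frac1n\|S-\hat S\|^2$. See Appendix D.

### A. Equal Spectral Supports

**Corollary 1.** Let $m=1$ and $\Omega_1=\Omega_s=\Omega$, as happens when $S=H_1$.

1. If $|\Omega|\le\frac12$, the pre-log at distortion $D^*$ is $1-\frac12|\mathcal D|$, with or without receiver CSI.
2. The pre-log at $D^*$ equals the unconstrained pre-log $1-|\Omega|$ if and only if either $|\Omega|\ge\frac12$, or $\Omega$ equals, up to a null set, $\{\theta:\langle k,\theta\rangle\in\mathcal A\}$ for some nonzero $k\in\mathbb Z^d$ and some arc $\mathcal A\subset\mathbb T$.

The proof is in Appendix C.

### B. Communication Only

The last statement of Theorem 1 is the stationary counterpart of the block-fading result of [9].

**Corollary 2.** Under an average power constraint, the noncoherent SIMO channel with independent stationary Gaussian fading processes, of spectral densities $f_1,\dots,f_m$, has pre-log
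$$\min\Big\{1,\ \sum_{r=1}^m|\{f_r=0\}|\Big\}.$$

## IV. Proof of Theorem 1

Fix a small $\delta>0$, let $\rho\ge1$, and put $\varepsilon=\rho^{-\beta/2}$. Constants $C$ may depend on $\delta,m,d$, the spectra and the lower bound on $\gamma$, but not on $n,\rho,\gamma,\varepsilon$. Terms $o(\cdot)$ refer to $L\to\infty$ with everything else fixed. Define
$$g=\frac{\gamma f_s}{1+\gamma f_s},\qquad q(\theta)=\int g(\xi)g(\xi+\theta)\,d\xi.$$
Then $0\le g\le1$ and $\int g=\gamma D^*$. The function $q$ is continuous, even and nondecreasing in $\gamma$, and $\{q>0\}=\mathcal D$.

### A. Auxiliary Results

The first lemma collects standard facts about Toeplitz matrices, cf. [15].

**Lemma 1.** Let $f\ge0$ be integrable, $f^{(n)}(k)=(FK(f)F^*)_{kk}$, and $\tilde K(f)=F^*\Lambda_{f^{(n)}}F$.

(a) $f^{(n)}\to f$ in $L^1$, and $\|K(f)-\tilde K(f)\|_{\rm tr}=o(n)$.

(b) There is $c\in(0,1]$ such that, for large $L$, at least $(|\{f>0\}|-\delta)n$ eigenvalues of $K(f)$ are at least $c$.

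(c) If nonnegative functions $\phi_n$ converge to $\phi$ in $L^1$, there are $\tau_n\to0$ such that $1\{\phi_n>\tau_n\}\to1\{\phi>0\}$ in $L^1$.

For a prime $\ell$, let $\nu=(1,b,\dots,b^{d-1})$ with $b=\lfloor\ell^{1/d}\rfloor$. The *class* of a site $t$ is $[t]=\langle\nu,t\rangle\bmod\ell$, represented in $\{1,\dots,\ell\}$.

**Lemma 2.** (a) Let $f$ be a spectral density with $\Omega=\{f>0\}$ of positive measure, and let $I$ be a set of $\lfloor\ell(1-|\Omega|)\rfloor+1$ classes. There is a Gaussian process $H'$, with covariance at most $K(f)/2$ on every block, such that
$$H'_t=0\ \text{ for }[t]\notin I,\qquad\inf_{[t]\in I}\mathbb E|H'_t|^2>0.$$

(b) Let $\Omega\subset\mathbb T^d$ be measurable. For every sufficiently large prime $\ell$ there is $C_\ell$ with the following property. Suppose that $L\to\infty$ through multiples of $\ell$, and that sets $\Gamma\subset\mathbb Z_L^d$ satisfy $1_\Gamma\to1_\Omega$ in $L^1$. Then, for large $L$ and every set $I$ of classes, $F$ has a square submatrix with

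- rows in $\Gamma$ and columns in $\{t:[t]\in I\}$,
- order at least $(\min\{|I|/\ell,|\Omega|\}-\delta)n$,
- determinant of modulus at least $e^{-C_\ell n}$.

An empty matrix has determinant one. Lemmas 1 and 2 are proved in Appendices A and B. The next lemma separates a Gaussian vector from its conjugate with no loss, in any dimension.

**Lemma 3.** Let $\mathsf M(A,B)$ be a matrix whose entries are complex affine functions of the vectors $A,B$. Suppose that $\mathsf M^*\mathsf M\succeq\frac12 I$, and that $\mathsf M^*\mathsf M$ is unchanged when $B$ is multiplied by a scalar of modulus one. Put $\Phi=\log\det\mathsf M^*\mathsf M$. Let $G$ be Gaussian, and let $G',G''$ be independent Gaussian vectors whose covariances sum to at most that of $G$. Then
$$\mathbb E\,\Phi(G,\bar G)\ge\mathbb E\,\Phi(G',\bar G'').$$

*Proof.* Let $G'''$ be an independent Gaussian vector with the remaining covariance. For $|z|=1$, the vector $G_z=G'+z^2G''+zG'''$ has the law of $G$, and
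$$\Phi(G_z,\bar G_z)=\Phi(G_z,z^2\bar G_z)=\Phi\big(G'+z^2G''+zG''',\ z^2\bar G'+\bar G''+z\bar G'''\big).$$
By the Cauchy–Binet formula, the last expression is the logarithm of a sum of squared moduli of polynomials in $z$. It is therefore subharmonic on $\mathbb C$. Its mean over the unit circle is at least its value at $z=0$, which is $\Phi(G',\bar G'')$. Now take expectations. They are finite because $\Phi$ is bounded below and grows logarithmically. ∎

We also use the resolvent identity. If $T$ and $T_v=(T^{-1}+\Lambda_v)^{-1}$ are positive definite, then
$$T_v=T-T\Lambda_vT+T\Lambda_vT_v\Lambda_vT.\tag{4}$$

### B. Achievability

*Frequency sets.* By Lemma 1, there are sets $\Gamma_r\subset\mathbb Z_L^d$ whose indicators converge in $L^1$ to that of $\mathbb T^d\setminus\Omega_r$, and on which $f_r^{(n)}=o(1)$ uniformly. Let $F_r$ consist of the rows of $F$ in $\Gamma_r$. Then
$$\mathbb E\|F_rH_r\|^2=o(n),\qquad r=1,\dots,m.\tag{5}$$

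For the target, put
$$g_n=\frac{\gamma f_s^{(n)}}{1+\gamma f_s^{(n)}},\qquad q_n(k)=\frac1n\sum_jg_n(j)g_n(j+k).$$
We have $g_n\to g$ in $L^1$ and $|q_n(k)-q(k/L)|\le2\|g_n-g\|_1$, so $q_n\to q$ in $L^1$. Let $\Gamma_0=\{q_n>\tau_n\}$ be given by Lemma 1(c), and let $F_0$ consist of the corresponding rows of $F$. The set $\Gamma_0$ is symmetric, its indicator converges to $1_{\mathcal D}$, and
$$k_0:=|\Gamma_0|=2\Delta_sn+o(n).$$

*Input distribution.* Let $\mathcal Q=[-\frac14,\frac14]^n$ and $\mathcal E=\{u\in\mathbb R^n:F_0u=0\}$. By the symmetry of $\Gamma_0$, the subspace $\mathcal E$ has codimension $k_0$. Independently draw $V$ uniform on $\mathcal E\cap\mathcal Q$, $V'$ uniform on $\mathcal Q$, and i.i.d. uniform phases $\vartheta_t$. Set
$$v=V+\varepsilon V',\qquad p=1+v,\qquad X_t=\sqrt{p_t}\,e^{i\vartheta_t}.\tag{6}$$
Then $\frac12\le p_t\le\frac32$ and $\mathbb Ep_t=1$.

By Brunn's theorem, the central section of $\mathcal Q$ has the largest volume among the sections parallel to $\mathcal E$. The density of $v$ at $u$ is therefore
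$$\frac{\operatorname{vol}(\mathcal E\cap\mathcal Q\cap(u-\varepsilon\mathcal Q))}{(\varepsilon/2)^n\operatorname{vol}(\mathcal E\cap\mathcal Q)}\le2^n\varepsilon^{-k_0}.$$
The density of $X$ on $\mathbb C^n$ has an additional factor $\pi^{-n}$, so it is at most $\varepsilon^{-k_0}$.

*Codebook generation and decoding.* Tile a much larger block by translates of $\mathcal T$, and draw every tile of every codeword independently according to (6). On the vanishing fraction of leftover sites, send and estimate zero. The decoder thresholds the sum of the information densities of the tiles. The estimator uses the conditional mean within each tile.

A Gaussian process with a spectral density is mixing. By the ergodic theorem, the information density, power and distortion per symbol converge in probability to their means. The usual random-coding argument then achieves the pair
$$\Big(\tfrac1nI(X;Y),\ \tfrac1n\mathbb E\|S-\mathbb E[S|X,Z]\|^2\Big)$$
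computed on one tile. The achievable set is closed by a diagonal argument, so it suffices to bound this pair along a sequence $L\to\infty$.

**Distortion analysis.** Given $X$, the error covariance multiplied by $\gamma$ is
$$\big((\gamma K)^{-1}+\Lambda_p\big)^{-1}=\Lambda_p^{-1}-\Lambda_p^{-1}(\gamma K+\Lambda_p^{-1})^{-1}\Lambda_p^{-1},\qquad K=K(f_s).$$
Replacing $K$ by $\tilde K(f_s)$ changes its trace by at most $9\gamma\|K-\tilde K(f_s)\|_{\rm tr}=o(n)$. After this replacement the matrix is $T_v$, with $T=F^*\Lambda_{g_n}F$.

The linear term in (4) has mean zero. Since $p\ge\frac12$, we have $T_v\preceq2T$, and also $T^2\preceq T$. Hence
$$\operatorname{tr}(T\Lambda_vT_v\Lambda_vT)\le2\operatorname{tr}(T\Lambda_vT\Lambda_v)=2\sum_kq_n(k)|(Fv)_k|^2.$$
The terms with $k\notin\Gamma_0$ contribute $o(n)$. On $\Gamma_0$ we have $Fv=\varepsilon FV'$ and $q_n\le\int g_n=\gamma D^*+o(1)$. Since $\|V'\|^2\le n/16$ and $\operatorname{tr}T=n\gamma D^*+o(n)$, we get
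$$\tfrac1n\mathbb E\|S-\mathbb E[S|X,Z]\|^2\le(1+\varepsilon^2/8)D^*+o(1).\tag{7}$$
This calculation is also valid for $\varepsilon=0$.

**Rate analysis.**

*Step 1: a Jacobian bound.* For a fixed output $y$, define on $(\mathbb C\setminus\{0\})^n$ the map
$$\Psi_y(x)=\big(x,\ F_1(y_1/x),\dots,F_m(y_m/x),\ \varepsilon^{-1}F_0(|x|^2-1)\big).$$
Regard it as a real map with $2n$ inputs and at most $2(m+2)n$ outputs. Let $\Psi_y'$ be its derivative and $J(x,y)=\sqrt{\det(\Psi_y'^{\mathsf T}\Psi_y')}$. We claim that
$$\int J(x,y)e^{-\|\Psi_y(x)\|^2}dx\le e^{Cn}\qquad\text{for every }y.\tag{8}$$

By Cauchy–Binet, $J\le\sum_{\mathcal I}|\det\Psi'_{y,\mathcal I}|$, where $\mathcal I$ ranges over the sets of $2n$ real output coordinates. Introduce variables $u_t$ with $u_tx_t=1$. An equation $\Psi_{y,\mathcal I}(x)=w$ then becomes a system of $4n$ real equations of degree at most two in $4n$ unknowns. By Bézout's theorem, it has at most $2^{4n}$ nondegenerate solutions. The area formula gives
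$$\int|\det\Psi'_{y,\mathcal I}|\,e^{-\|\Psi_{y,\mathcal I}\|^2}dx\le2^{4n}\pi^n.$$
Summing over the at most $2^{2(m+2)n}$ sets $\mathcal I$ proves (8).

Let $\mu(x,y)$ be the integrand in (8), and let $X'$ be a copy of $X$ independent of $Y$. The variational bound on mutual information gives
$$I(X;Y)\ge\mathbb E\log\mu(X,Y)-\log\mathbb E\mu(X',Y).$$
By (8) and the density bound, $\mathbb E\mu(X',Y)\le\varepsilon^{-k_0}e^{Cn}$. Put
$$G_r=Y_r/X=\sqrt\rho H_r+N_r/X.$$
By (5), $\mathbb E\|F_rG_r\|^2\le2n+o(n)$. Also $\varepsilon^{-1}F_0v=F_0V'$. Thus $\mathbb E\|\Psi_Y(X)\|^2\le Cn+o(n)$, and
$$I(X;Y)\ge\mathbb E\log J(X,Y)-2\Delta_sn\log(1/\varepsilon)-Cn-o(n).\tag{9}$$

*Step 2: separating the fading from its conjugate.* For $A=(A_r)_{r\le m}$ and $B=(B_r)_{r\le m}$, define
$$\mathsf M(A,B)=\begin{pmatrix}\Lambda_X&0\\0&\Lambda_{\bar X}\\(F_r\Lambda_{A_r})_{r\le m}&0\\0&(\bar F_r\Lambda_{B_r})_{r\le m}\\\varepsilon^{-1}F_0\Lambda_p&\varepsilon^{-1}F_0\Lambda_p\end{pmatrix},$$
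where the blocks indexed by $r$ are stacked vertically. Each site has a left column and a right column.

The change of coordinates $(\operatorname{Re}w,\operatorname{Im}w)\mapsto(w,\bar w)/\sqrt2$ is unitary. Hence $J^2$ is also the Gram determinant of the derivative of $(\Psi_y,\bar\Psi_y)$ with respect to $(x,\bar x)$. Multiply the columns of this derivative by $X_t$ and $\bar X_t$, and delete the conjugate copy of the last block. Up to signs and the order of rows, the result is $\mathsf M(G,\bar G)$. Deleting rows cannot increase a Gram determinant, so
$$\log J(X,Y)\ge\tfrac12\Phi(G,\bar G)-n\log\tfrac32.$$

Given $X$, the $G_r$ are independent Gaussian vectors with covariances at least $\rho K(f_r)$. Let $H'_r,H''_r$ be Gaussian vectors with covariances at most $K(f_r)/2$, all independent of each other and of $X$. Lemma 3, applied conditionally on $X$, gives
$$\mathbb E\log J(X,Y)\ge\tfrac12\mathbb E\,\Phi(\sqrt\rho H',\sqrt\rho\bar H'')-Cn.\tag{10}$$

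*Step 3: a triangular minor.* Fix a prime $\ell\ge m/\delta$ for which Lemma 2(b) applies to $\mathcal D$ and to the complements of all the $\Omega_r$. Let $L$ run through multiples of $\ell$. Put
$$\sigma_r=\sum_{j\le r}\big(\lfloor\ell(1-|\Omega_j|)\rfloor+1\big),\qquad\sigma_0=0,\qquad\sigma=\min\{\ell,\sigma_m\}.$$
Then $1-\Delta_c\le\sigma/\ell\le1-\Delta_c+\delta$. Define
$$I_r=\{\sigma_{r-1}+1,\dots,\sigma_r\}\cap\{1,\dots,\ell\},\qquad I'_r=\ell+1-I_r.$$

Choose $H'_r$ by Lemma 2(a) for the classes $\sigma_{r-1}+1,\dots,\sigma_r$ modulo $\ell$, and $H''_r$ for their mirror images. Thus $H'_r$ has variance bounded below on the classes in $I_r$ and vanishes outside $I_1\cup\dots\cup I_r$. The same holds for $H''_r$ with the primed sets.

Form the following disjoint groups of columns of $\mathsf M(\sqrt\rho H',\sqrt\rho\bar H'')$.

- Group $r$ has the left columns with class in $I_r$. It is paired with the row block containing $F_r$.
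- Group $r'$ has the right columns with class in $I'_r$. It is paired with the row block containing $\bar F_r$.
- Let $I_0=\{u:u>\sigma\text{ or }u\le\ell-\sigma\}$. Every site with class in $I_0$ has a column not used so far. Group $0$ has one such column for each of these sites, and is paired with the last row block.

We have $|I_r|/\ell\le1-|\Omega_r|+\delta$ and $|I_0|=\min\{\ell,2(\ell-\sigma)\}$. In each group and its row block, Lemma 2(b) selects a square submatrix. Their orders satisfy
$$n_r,n'_r\ge(|I_r|/\ell-2\delta)n,\qquad n_0\ge(2\min\{\Delta_c,\Delta_s\}-3\delta)n.\tag{11}$$

Take all the selected rows. For every unselected column, also take the corresponding row from the first two blocks of $\mathsf M$. This defines a $2n\times2n$ minor with nonrandom indices.

Expand the minor along the rows from the first two blocks. What remains is block triangular in the order $1,\dots,m,1',\dots,m',0$, because the rows of each group vanish on the columns of all later groups. Each diagonal block is a submatrix supplied by Lemma 2(b), or its conjugate, multiplied by a diagonal matrix. The diagonal entries are $\sqrt\rho H'_{r,t}$, $\sqrt\rho\bar H''_{r,t}$ or $p_t/\varepsilon$.

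On the sites concerned, $\mathbb E\log|H'_{r,t}|$ and $\mathbb E\log|H''_{r,t}|$ are at least $-C$. By Cauchy–Binet, $e^{\Phi/2}$ is at least the modulus of the minor. Hence
$$\tfrac12\mathbb E\,\Phi(\sqrt\rho H',\sqrt\rho\bar H'')\ge\tfrac12\sum_{r=1}^m(n_r+n'_r)\log\rho+n_0\log(1/\varepsilon)-Cn.\tag{12}$$

Since $\sum_{r=1}^m|I_r|=\sigma$, inequalities (9)–(12) give
$$\tfrac1nI(X;Y)\ge(1-\Delta_c-2m\delta)\log\rho-\big(2(\Delta_s-\Delta_c)^++3\delta\big)\log(1/\varepsilon)-C-o(1).\tag{13}$$
Let $L\to\infty$, then $\rho\to\infty$, and finally $\delta\to0$. Together with (7), this proves achievability in (2). The choice $\beta=0$ covers the unconstrained case.

### C. Converse

Consider codes achieving $(R,(1+\varepsilon^2)D^*)$. Let $X$ be the codeword, $p=|X|^2$ and $v=p-1$. Write $I(\rho')$ for the mutual information between this $X$ and the output at SNR $\rho'$. By Fano's inequality, $R\le\limsup I(\rho)/n$.

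*Step 1: the intensity constraint.* Give the estimator the additional observations $\sqrt\gamma S_t+N_{z,t}$ for all $t\notin\mathcal T$. If $p\equiv1$, this is the Wiener smoothing problem, and the error covariance on $\mathcal T$ is $T/\gamma$, where now $T=K(g)$. Changing the intensities to $p$ adds $\gamma\Lambda_v$ to the inverse error covariance. So the error covariance for the actual codeword is $T_v/\gamma$.

Let $Q=K(q)$, whose entries are $Q_{st}=|T_{st}|^2$. By Parseval's identity, its column sums $w_t$ satisfy $w_t\le\int g^2\le1$ and $\sum_tw_t=n\int g^2-o(n)$. The power constraint gives
$$\mathbb E\operatorname{tr}(T\Lambda_vT)=\sum_tw_t\,\mathbb Ep_t-\sum_tw_t\le o(n).\tag{14}$$
Since $\operatorname{tr}T=n\gamma D^*\le n$, identity (4) and the distortion constraint imply
$$\mathbb E\operatorname{tr}(T\Lambda_vT_v\Lambda_vT)\le\varepsilon^2n+o(n).$$

The vector $Qv$ is the diagonal of $T\Lambda_vT=(T\Lambda_vT_v^{1/2})(T_v^{-1/2}T)$. By the Cauchy–Schwarz inequality,
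$$\mathbb E\|Qv\|_1\le\big[\mathbb E\operatorname{tr}(T\Lambda_vT_v\Lambda_vT)\big]^{1/2}\big[\mathbb E\operatorname{tr}(T+T\Lambda_vT)\big]^{1/2}\le\varepsilon n+o(n).\tag{15}$$

*Step 2: a bound that holds even with CSI.* Let $\tilde X=X+\varepsilon\tilde N$, where $\tilde N$ is independent standard Gaussian noise, and let $\tilde p=|\tilde X|^2$. Then $\mathbb E\|\tilde p-p\|_1\le3\varepsilon n+o(n)$. The matrix $Q$ is a contraction in $\ell^1$, so (15) yields
$$\mathbb E\|(I+Q/\varepsilon)(\tilde p-1)\|_1\le9n+o(n).$$
The maximum-entropy bound under an $\ell^1$ constraint now gives
$$h(\tilde p)\le Cn-\log\det(I+Q/\varepsilon)+o(n).$$

Apply Lemma 1(b) to the function $q$ formed with the lower bound on $\gamma$. Since $Q$ increases with $\gamma$,
$$\log\det(I+Q/\varepsilon)\ge(2\Delta_s-\delta)n\log(1/\varepsilon)-Cn.$$
In polar coordinates, $h(\tilde X)\le h(\tilde p)+n\log\pi$. Therefore
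$$I(X;\tilde X)\le(1-\Delta_s+\delta)n\log\varepsilon^{-2}+Cn+o(n).$$

At SNR $\rho'$, subtracting $\sqrt{\rho'}H_r\tilde X$ from $Y_r$ leaves $N_r-\sqrt{\rho'}\varepsilon H_r\tilde N$. It follows that $I(X;Y|\tilde X,H)\le n\log(1+m\rho'\varepsilon^2)$. Thus
$$\tfrac1nI(\rho')\le\tfrac1nI(X;Y|H)\le(1-\Delta_s+\delta)\log\varepsilon^{-2}+\log(1+m\rho'\varepsilon^2)+C+o(1).\tag{16}$$

*Step 3: the gain from increasing the SNR.* Let $\kappa=\sum_r(1-|\Omega_r|)$. Using only the power constraint, we show that for $1\le\rho'\le\rho$,
$$\tfrac1n\big(I(\rho)-I(\rho')\big)\le(\kappa+m\delta)\log\frac\rho{\rho'}+m\log\big(2+\log(1+\rho)\big)+C+o(1).\tag{17}$$

We may assume $\rho'<\rho$. Realize the output $Y'$ at SNR $\rho'$ as a degraded version of $Y$. The pairs $(Y_r,Y'_r)$ are independent given $X$, so
$$I(\rho)-I(\rho')=I(X;Y|Y')\le\sum_rI(X;Y_r|Y'_r).$$
Fix one antenna, drop its index, and put $W=HX$. The channel from $W$ to $(Y,Y')$ is memoryless, so
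$$I(X;Y|Y')\le\sum_tI(W_t;Y_t|Y'_t)-I(W;Y|Y',X).\tag{18}$$

Define
$$\varphi(\lambda)=\log\frac{1+\rho\lambda}{1+\rho'\lambda}.$$
This function is increasing, with values in $[0,\log(\rho/\rho')]$. A scalar input of second moment at most $\lambda$ has $I(W_t;Y_t|Y'_t)\le\varphi(\lambda)$, because Gaussian variables maximize conditional entropy for given second moments.

Let $U_t=\lceil\log(1+\rho p_t)\rceil$. Given $U_t$, the second moment of $W_t$ is at most $\lambda_t=(e^{U_t}-1)/\rho$, and $\varphi(\lambda_t)\le\varphi(p_t)+1$. The entropy of $U_t$ is at most $1+\log(1+\mathbb EU_t)$. Revealing $U_t$ and applying Jensen's inequality gives
$$\sum_tI(W_t;Y_t|Y'_t)\le\sum_t\mathbb E\varphi(p_t)+n\log\big(2+\log(1+\rho)\big)+2n+o(n).\tag{19}$$

The last term of (18) equals $\mathbb E\operatorname{tr}\varphi(\Lambda_XK(f)\Lambda_X^*)$. By Lemma 1(b), $K(f)+c\Pi\succeq cI$ for a projection $\Pi$ of rank at most $(1-|\Omega|+\delta)n$. By eigenvalue interlacing, a positive perturbation of rank $k$ increases $\operatorname{tr}\varphi$ by at most $k\log(\rho/\rho')$. Also $\varphi(c\lambda)\ge\varphi(\lambda)+\log c$. Hence
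$$I(W;Y|Y',X)\ge\sum_t\mathbb E\varphi(p_t)+n\log c-(1-|\Omega|+\delta)n\log\frac\rho{\rho'}.\tag{20}$$
Substituting (19) and (20) into (18) and summing over the antennas proves (17).

*Step 4: combining the bounds.* Let $L\to\infty$, $\rho\to\infty$ and $\delta\to0$ in this order. We obtain three upper bounds on the pre-log.

- Inequality (16) with $\rho'=\rho$ gives $1-\beta\Delta_s$.
- Inequalities (16) and (17) with $\rho'=\rho^\beta$ give $\beta(1-\Delta_s)+(1-\beta)\kappa$.
- Inequality (17) with $\rho'=1$ gives $\kappa$, since $I(1)\le Cn+o(n)$.

If $\kappa\ge1$, then $\Delta_c=0$ and the first bound is (2). If $\kappa<1$, then $\kappa=1-\Delta_c$ and the minimum of the other two bounds is (2).

Without a distortion constraint, the third bound still holds. Revealing $H$ also gives $I(\rho)\le n\log(1+m\rho)+o(n)$. The pre-log is therefore at most $\min\{1,\kappa\}=1-\Delta_c$. ∎

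## V. Proof of Theorem 2

*Converse.* By (4) and (14), every sequence of codes satisfying the power constraint has $\mathbb E\operatorname{tr}T_v\ge n\gamma D^*-o(n)$. So no distortion below $D^*$ is achievable. The upper bound in (3) follows from Theorem 1 with $\beta=1$.

*Achievability.* Fix $\gamma$. Take $X$ from (6) with $\varepsilon=\rho^{-1/2}$, and remove its small component by setting
$$X^0_t=\sqrt{1+V_t}\,e^{i\vartheta_t}.$$
By (7) with $\varepsilon=0$, the input $X^0$ has distortion at most $D^*+o(1)$. Moreover, $|X_t-X^0_t|\le\rho^{-1/2}$.

Split the noise into independent parts $N^a,N^b$ of variance $\frac12$. The output for $X$ at SNR $\rho$ is $Y=Y^a+Y^b$, where
$$Y^a_r=\sqrt\rho H_rX^0+N^a_r,\qquad Y^b_r=\sqrt\rho H_r(X-X^0)+N^b_r.$$
Each entry of $Y^b$ has second moment at most $\frac32$. Consequently
$$I(X;Y)\le I(X,X^0;Y^a,Y^b)\le I(X^0;Y^a)+h(Y^b)-h(N^b)\le I(X^0;Y^a)+mn\log3.$$

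Up to scaling, $Y^a$ is the output for $X^0$ at SNR $2\rho$. From (13),
$$C(2\rho,\gamma,D^*(\gamma))\ge\big(1-\max\{\Delta_c,\Delta_s\}-(2m+2)\delta\big)\log\rho-C.$$
The constant does not depend on $\gamma$. Letting $\rho\to\infty$ and then $\delta\to0$ proves (3). ∎

## VI. Examples

### A. One Doppler Band

Let $d=1$, and let all the spectra have support $[-w,w]$ with $0<w<\frac14$, as in Clarke's model. Then $\mathcal D=(-2w,2w)$ and $\Delta_s=2w$.

With one receive antenna, $\Delta_c=2w$, and the pre-log is $1-2w$ at every feasible distortion. Constant-modulus inputs are also optimal for sensing, but their pre-log is at most $\frac12$.

With two receive antennas, $\Delta_c=0$ and the pre-log is $1-2\beta w$. The second antenna recovers the full degree of freedom when sensing is unconstrained. This gain disappears at minimum distortion.

### B. Two Doppler Bands

Let $m=d=1$, and let the common support be $[0,w]\cup[\theta_0,\theta_0+w]$ with $0<2w\le\theta_0\le\frac12-w$. Then $\mathcal D$ consists of three disjoint arcs of length $2w$, and the pre-log is $1-2w-\beta w$.

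The total Doppler width is the same as in the previous example, but optimal sensing now costs an additional $w$.

### C. A Delay-Doppler Rectangle

Let $m=1$ and $d=2$, and let the common support be an axis-parallel rectangle of area $w$ with sides at most $\frac12$. Then $|\mathcal D|=4w$, and the pre-log is $1-(1+\beta)w$. Optimal sensing doubles the loss caused by channel uncertainty.

## VII. Conclusion

We determined the high-SNR capacity-distortion tradeoff of open-loop noncoherent ISAC with one transmit antenna, independently fading receive antennas, and stationary Gaussian states with arbitrary spectral densities. At minimum distortion, the loss in pre-log is the larger of the channel loss and the sensing loss.

The results determine capacity up to $o(\log\rho)$. The lower-order terms, multiple transmit antennas, and encoders that adapt to the echo are not treated here.

## Appendix A: Proof of Lemma 1

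(a) The maps $f\mapsto f^{(n)}$, $f\mapsto K(f)/n$ and $f\mapsto\tilde K(f)/n$ are linear and preserve positivity. For $f\ge0$, the $L^1$ norm of the first image and the trace norms of the other two equal $\int f$. They are therefore contractions on real $L^1$, and it suffices to consider real trigonometric polynomials.

For such $f$, the matrix $K(f)$ differs from the circulant matrix with eigenvalues $f(k/L)$ in $O(n/L)$ bounded entries. The difference has trace norm $o(n)$. Taking the diagonal in the Fourier basis does not increase the trace norm, and both claims follow.

(b) The $\ell^1$ distance between the ordered eigenvalues of two Hermitian matrices is at most their trace distance. By (a), the empirical eigenvalue distribution of $K(f)$ converges weakly to the law of $f(\theta)$ for uniform $\theta$. Choose $c\in(0,1]$ with $|\{f>c\}|>|\{f>0\}|-\delta$.

(c) Take $\tau_n=\|\phi_n-\phi\|_1^{1/2}+1/n$. The indicators can differ only where $|\phi_n-\phi|>\tau_n$ or $0<\phi\le2\tau_n$. Both sets have vanishing measure. ∎

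## Appendix B: Proof of Lemma 2

We use Chebotarëv's theorem: for a prime $\ell$, every square submatrix of the $\ell$-point unitary Fourier matrix $F^{(\ell)}$ is nonsingular. A proof is given in [16]. Define the averaging operator
$$(P_\ell\phi)(\theta)=\frac1\ell\sum_{j\in\mathbb Z_\ell}\phi(\theta+j\nu/\ell).$$

(a) The mean of $P_\ell1_\Omega$ is $|\Omega|$, so $P_\ell1_\Omega\ge|\Omega|$ on a set of positive measure. Hence there are a set $\mathcal J\subset\mathbb Z_\ell$ of size $\lceil\ell|\Omega|\rceil$, a number $c>0$, and a set $\Theta$ of positive measure such that $f\ge c$ on $\Theta+j\nu/\ell$ for all $j\in\mathcal J$.

Since $\ell-|I|=|\mathcal J|-1$, some function
$$a(u)=\sum_{j\in\mathcal J}\alpha_je^{2\pi iju/\ell},\qquad\sum_j|\alpha_j|^2=1,$$
vanishes outside $I$. By Chebotarëv's theorem, it has no further zero in $\mathbb Z_\ell$.

Let $\zeta$ be stationary Gaussian with spectral density $1_\Theta$, and set
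$$H'_t=\sqrt{c/(2\ell)}\;a([t])\,\zeta_t.$$
This process has the required zeros and variances. For a vector $x$ on a block, put $\hat x(\theta)=\sum_t\bar x_te^{2\pi i\langle\theta,t\rangle}$. Then
$$\mathbb E|x^*H'|^2=\frac c{2\ell}\int_\Theta\Big|\sum_{j\in\mathcal J}\alpha_j\hat x(\theta+j\nu/\ell)\Big|^2d\theta\le\frac c{2\ell}\sum_{j\in\mathcal J}\int_{\Theta+j\nu/\ell}|\hat x|^2\le\frac12\int f|\hat x|^2.$$
This is the covariance bound.

(b) By Parseval's identity,
$$\int\big(P_\ell1_\Omega-|\Omega|\big)^2=\sum_{k\in\mathbb Z^d\setminus\{0\}:\ \ell\mid\langle\nu,k\rangle}|\widehat{1_\Omega}(k)|^2.$$
Every fixed $k\ne0$ satisfies $0<|\langle\nu,k\rangle|<\ell$ for large $\ell$, so the sum tends to zero. Take $\ell$ large enough that $\|P_\ell1_\Omega-|\Omega|\|_1\le\delta/2$.

Let $E$ be the submatrix of $F$ with rows $\Gamma$ and columns $\{t:[t]\in I\}$. Partition $\mathbb Z_L^d$ into the cosets $\{k+j(L/\ell)\nu:j\in\mathbb Z_\ell\}$. Entries of $EE^*$ between different cosets vanish. Within one coset, the entry indexed by $j,j'$ is
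$$\frac1\ell\sum_{u\in I}e^{-2\pi i(j-j')u/\ell}.$$

Thus $EE^*$ is a direct sum of matrices $F^{(\ell)}_{\mathcal J,I}(F^{(\ell)}_{\mathcal J,I})^*$, where $\mathcal J$ lists the elements of the coset that lie in $\Gamma$. Each summand has rank $\min\{|\mathcal J|,|I|\}$. For large $L$,
$$\frac{\operatorname{rank}E}n=\int\min\{|I|/\ell,P_\ell1_\Gamma\}\ge\min\{|I|/\ell,|\Omega|\}-\delta.$$

Only finitely many summands are possible, so the nonzero singular values of $E$ are at least some $c_\ell\in(0,1]$. By Cauchy–Binet, the squared moduli of the minors of order $\operatorname{rank}E$ sum to the product of the squared nonzero singular values. There are at most $4^n$ such minors, so one has modulus at least $(c_\ell/2)^n$. ∎

## Appendix C: Proof of Corollary 1

Kneser's theorem [17] states that measurable sets $\mathcal B_1,\mathcal B_2\subset\mathbb T^d$ of positive measure have a sumset of inner measure at least $\min\{1,|\mathcal B_1|+|\mathcal B_2|\}$. If equality holds and $|\mathcal B_1|+|\mathcal B_2|<1$, then, up to null sets, both sets are preimages of arcs under the same nontrivial character.

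Let $\Omega^\circ$ be the set of Lebesgue density points of $\Omega$. It differs from $\Omega$ by a null set, so $\mathcal D\subset\Omega^\circ-\Omega^\circ$. Conversely, if $\theta=\xi-\xi'$ with $\xi,\xi'\in\Omega^\circ$, then $\Omega\cap(\Omega+\theta)$ has density one at $\xi$. Hence $\mathcal D=\Omega^\circ-\Omega^\circ$, and
$$|\mathcal D|\ge\min\{1,2|\Omega|\}.$$

If $|\Omega|\le\frac12$, this gives $\Delta_s\ge\Delta_c$. Part 1 follows from Theorem 2 and from (16), which holds with CSI.

By (3), optimal sensing costs no pre-log exactly when $|\mathcal D|\le2|\Omega|$. This is automatic for $|\Omega|\ge\frac12$. For $|\Omega|<\frac12$, it is the equality case of Kneser's theorem, so $\Omega$ has the stated form. Conversely, the preimage of an arc of length $|\Omega|<\frac12$ has $|\mathcal D|=2|\Omega|$. ∎

## Appendix D: Proof of Remark 2

In the tiled codes of Section IV-B, the empirical distortion converges in probability to its mean. The same diagonal argument therefore gives achievability under the maximal criterion.

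For the converse, consider codes with maximal distortion at most $D$. Given $(M,Z)$, the error $S-\mathbb E[S|M,Z]$ is Gaussian with a covariance $\Sigma_M\preceq K(f_s)$ that depends only on $M$. For every $\lambda>0$, the largest eigenvalue of $K(f_s)$ is at most $\lambda+n\int(f_s-\lambda)^+$, so it is $o(n)$. The squared norm of the error thus has mean $\operatorname{tr}\Sigma_M$ and variance $\operatorname{tr}\Sigma_M^2=o(n^2)$, uniformly in $M$.

By Anderson's inequality [18], translating a centered Gaussian vector cannot increase the probability that it lies in a centered ball. The squared error of any estimator is therefore stochastically at least that of the conditional mean. It follows that, for every $\eta>0$, the fraction of messages with $\operatorname{tr}\Sigma_M>n(D+\eta)$ tends to zero.

Delete these messages, let $\eta\to0$ slowly, and use the conditional-mean estimator. The resulting codes satisfy Definition 2 with the same $R$ and $D$, so the converses above apply. ∎
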